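# GLOBAL CONVERGENCE OF LEAST SQUARES LEARNING WITHOUT A PROJECTION FACILITY IN A SCALAR FORWARD-LOOKING MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ordinary least squares learning of an AR(1) forecasting rule in the scalar model $y_t=\beta y^e_{t+1}+\delta y_{t-1}+v_t$. The characteristic roots are real, distinct and nonzero, and the shocks are i.i.d. and atomless with mean zero and finite variance. If $|\beta|<1$, the estimate converges almost surely, from any initial values, to the root of smaller modulus. In the saddlepoint case we find a necessary and sufficient condition for this conclusion. Where it fails, the explosive solution is learned with positive probability from an open set of initial values. If $|\beta|+|\delta|<1$, global convergence also holds when agents estimate an intercept.

## 1. Introduction

Whether agents who run regressions come to hold rational expectations is a basic question of the learning literature. For models with exogenous regressors there are global answers, beginning with Bray and Savin (1986). A lagged endogenous regressor makes the problem harder, because a poor estimate can make the data explosive. Marcet and Sargent (1989), building on Ljung (1977), obtained almost sure convergence by adding a projection facility, which confines the estimates to a region around a rational expectations equilibrium (REE). Grandmont and Laroque (1991) and Grandmont (1998) objected to this device and showed that learning can be locally divergent without it.

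Honkapohja and Evans (1996) replied with local results that need no projection. From starting points near an expectationally stable ("E-stable") REE, convergence has probability close to one if adaptation is slow. What happens on the remaining paths, or from distant starting points, was left open.

The debate centred on the model

$$y_t=\beta y^e_{t+1}+\delta y_{t-1}+v_t,\qquad y^e_{t+1}=b_ty_t, \tag{1.1}$$

where $b_t$ is the least squares coefficient of $y$ on its own lag, computed from data through $t-1$. Each real root of $\beta b^2-b+\delta=0$ gives an AR(1) REE. Under learning,

$$y_t=\frac{\delta y_{t-1}+v_t}{1-\beta b_t}. \tag{1.2}$$

Global convergence looks unlikely here. There are two equilibria, an interval of beliefs generates explosive data, and (1.2) has a pole at $b_t=1/\beta$. Honkapohja and Evans regarded a projection facility as generally indispensable for probability one results when there are several REE.

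We show that in (1.1) it can often be dropped altogether. Assume distinct nonzero real roots and i.i.d. atomless shocks with mean zero and finite variance. If $|\beta|<1$, unmodified least squares converges almost surely to the smaller root from all initial values, even when both REE are stationary (Theorem 1). In the saddlepoint case, global almost sure convergence holds *if and only if* $|\beta|<1$ or

$$|\delta|\ \ge\ \bar\delta(\beta):=\sqrt{\beta^2-1}\,\Big(|\beta|+\sqrt{\beta^2-1}\Big)^2 \tag{1.3}$$

(Theorem 2 and its corollary). In the rest of the saddlepoint region, agents can learn the explosive solution. This boundary cannot be detected by E-stability. Finally, when $|\beta|+|\delta|<1$, convergence remains global if the steady state must also be estimated (Theorem 3).

The closest earlier work is that of Chatterji and Chattopadhyay (2000) and Chatterji (2002). The first paper shows, for deterministic economies, that least squares dynamics can converge globally in spite of local divergence. The second gives sufficient conditions for almost sure convergence without projection in a stochastic temporary equilibrium model with an endogenous regressor. Zenner (1996) also studies autoregressive models with forecast feedback. That nonstationary solutions can be learnable is known from Evans and Honkapohja (1994) and Kuang and Yao (2017). To our knowledge, neither global convergence in (1.1) for all $|\beta|<1$ nor the criterion (1.3) has been obtained before.

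## 2. The Algorithm and Main Results

For $t\ge1$, $y_t$ is given by (1.2) and the estimate is updated by

$$S_t=S_{t-1}+y_{t-1}^2,\qquad b_{t+1}=b_t+\frac{y_{t-1}(y_t-b_ty_{t-1})}{S_t}. \tag{2.1}$$

This is the recursion in the introduction of Honkapohja and Evans (1996), with $S_{t-1}=tR_t$ in their notation. By *initial values* we mean any $y_0$, any $b_1\ne1/\beta$ and any $S_0>0$. We maintain two assumptions:

(A.1) $\beta\delta\ne0$ and $4\beta\delta<1$.

(A.2) The $v_t$ are i.i.d. with mean zero, finite variance and no atoms.

Given the past, $b_{t+1}$ either equals $b_t$ or is a nonconstant affine function of $v_t$. Hence almost surely the pole is never hit exactly. The roots

$$b_\pm=\frac{1\pm\sqrt{1-4\beta\delta}}{2\beta}$$

satisfy $0<|b_-|<|b_+|$. Proofs of all results are in the appendices.

**Theorem 1:** Assume (A.1), (A.2) and $|\beta|<1$. Then $b_t\to b_-$ almost surely, for all initial values.

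**Remark:** No restriction is placed on the size of the roots. For $\beta=0.8$ and $\delta=0.3$ there are two stationary REE, with coefficients $0.5$ and $0.75$. Learning selects the first with probability one, even if agents start out believing the second.

**Theorem 2:** Assume (A.1), (A.2), $|\beta|\ge1$, $\beta\delta<0$ and $|b_-|<1$.

(i) If $|\delta|\ge\bar\delta(\beta)$, then $b_t\to b_-$ almost surely, for all initial values.

(ii) If $|\delta|<\bar\delta(\beta)$, then for every $\varepsilon>0$ there is a nonempty open set of initial values from which $P\{b_t\to b_+\}\ge1-\varepsilon$. If $v_t$ has an everywhere positive density, then $P\{b_t\to b_+\}>0$ for all initial values.

The saddlepoint case $|b_-|<1<|b_+|$ corresponds to $|\beta+\delta|<1$. The two theorems cover all of it.

**Corollary 2.1:** Assume (A.1), (A.2) and $|\beta+\delta|<1$. Then $b_t\to b_-$ almost surely for all initial values if and only if $|\beta|<1$ or (1.3) holds.

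For example, $\bar\delta(1.1)\approx1.11$. With $\beta=1.1$, both $\delta=-1.5$ and $\delta=-1$ give saddlepoint economies. The first learns the stationary REE almost surely. The second can learn the explosive one.

## 3. Interpretation

### a. Why excursions come to an end

Let $T(b)=\delta/(1-\beta b)$ be the map from perceived to actual coefficients, and put

$$r_t=T(b_t),\qquad g_t=\frac{y_{t-1}^2}{S_t},\qquad \zeta_t=\frac{y_{t-1}v_t}{\delta S_t}.$$

Then (2.1) becomes

$$b_{t+1}=\bar b_t+r_t\zeta_t,\qquad \bar b_t=(1-g_t)b_t+g_tr_t. \tag{3.1}$$

On explosive paths the effective gain $g_t$ does not vanish, so the associated differential equation is no guide. However, the estimate and the gain constrain each other. Since $b_tS_{t-1}=b_1S_0+\sum_{j=1}^{t-1}y_{j-1}y_j$, the Cauchy–Schwarz inequality gives

$$(1-g_t)b_t^2\le1+K/S_t,\qquad K=b_1^2S_0. \tag{3.2}$$

Once $S_t$ is large, agents can hold explosive beliefs only while the newest observation has substantial weight.

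Lemma 1 below shows that the move from $b_t$ to $\bar b_t$ does not increase the ratio $|b-b_-|/|b-b_+|$ when $g_t+2(1-g_t)(1-\beta b_t)>0$. If $|\beta|<1$ and $S_t$ is large, (3.2) guarantees this on both sides of the pole. The ratio therefore yields a global Lyapunov function.

### b. The larger root and E-stability

A root is E-stable if $T'<1$ there. Since $T'(b_+)=b_+/b_-$, the larger root is E-stable whenever $\beta\delta<0$. But if it is explosive, the gain along that solution tends to $1-b_+^{-2}$ and not to zero. An error in the estimate is then multiplied each period by approximately

$$\lambda^*=1-(1-b_+^{-2})(1-b_+/b_-). \tag{3.3}$$

In the saddlepoint case with $|\beta|\ge1$, condition (1.3) says that $\lambda^*\le-1$, so that agents overcorrect. The harder part of Theorem 2 is that this local calculation also settles the global question. When $b_+$ repels, no cycle or more complicated regime captures the estimates with positive probability.

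### c. Comparison with the nonstochastic results

The local instability found by Grandmont and Laroque concerns paths that leave a small neighborhood of the steady state. Theorem 1 allows such excursions. It shows that when $|\beta|<1$, and shocks of any size satisfying (A.2) are present, they do not affect the limit of beliefs. Theorem 2(ii) identifies saddlepoint economies in which divergence can be permanent: if $b_t\to b_+$ and $|b_+|>1$, then by (3.2) $|y_t|$ grows at least geometrically.

## 4. Global Convergence with an Unknown Steady State

In applications agents usually estimate a constant as well. Consider

$$y_t=\alpha+\beta y^e_{t+1}+\delta y_{t-1}+v_t,\qquad y^e_{t+1}=a_t+b_ty_t,\qquad t>L, \tag{4.1}$$

where $(a_t,b_t)$ is the least squares fit of $y_j$ on $(1,y_{j-1})$ for $1\le j\le t-1$. The initial sample $y_0,\dots,y_L$ is arbitrary, except that $y_0,\dots,y_{L-1}$ are not all equal and $b_{L+1}\ne1/\beta$.

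**Theorem 3:** Assume (A.1), (A.2) and $|\beta|+|\delta|<1$. Then for every such initial sample, almost surely,

$$(a_t,b_t)\to\Big(\frac{\alpha}{1-\beta-\beta b_-},\ b_-\Big).$$

This covers every saddlepoint economy with $\beta\delta>0$. An example is a hybrid Phillips curve with white noise forcing and positive forward and backward weights summing to less than one.

## 5. Conclusions

For the model (1.1) under (A.1) and (A.2), we have determined exactly which saddlepoint economies learn their stationary equilibrium almost surely without a projection facility. They include all those in which $\beta$ is a discount factor. When $|\beta|<1$, least squares also selects a single limit from two stationary equilibria.

One region with a stationary solution remains open. This is $|\beta|\ge1$ with $\beta\delta>0$, where both roots lie inside the unit circle. In the case of Theorem 2(ii), we have not shown that convergence to $b_-$ and convergence to $b_+$ are the only outcomes. Vector models, exogenous regressors and other gain sequences are not covered.

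## Appendix 1: The Algorithm without Shocks

Replacing $(y_t,v_t,b_t,\beta,\delta)$ by $((-1)^ty_t,(-1)^tv_t,-b_t,-\beta,-\delta)$ preserves (1.1) and (2.1). The new shocks are independent and atomless, with mean zero and i.i.d. squares, and a positive density remains positive. The proofs of Theorems 1 and 2 use nothing more, so for them we take $\beta>0$. Lemma 1 holds for either sign.

Write $p=1/\beta=b_++b_-$, so that $T(b)=b_+b_-/(p-b)$. Define

$$D(b)=(b-b_-)^2+(b-b_+)^2,\qquad V(b)=(b-b_-)^2/D(b).$$

Then $0\le V\le1$, with $V=0$ only at $b_-$ and $V=1$ only at $b_+$.

**Lemma 1:** Let $b\ne p$, $0\le g\le1$, $r=T(b)$, $\bar b=(1-g)b+gr$ and $\Gamma=g+2(1-g)(1-\beta b)$. Then

$$\bar b-b_\pm=(b-b_\pm)(1-g+gr/b_\mp), \tag{a1}$$

$$V(b)-V(\bar b)=\frac{b_+^2-b_-^2}{b_+^2b_-^2}\cdot\frac{(b-b_-)^2(b-b_+)^2\,r^2}{D(b)D(\bar b)}\cdot g\,\Gamma. \tag{a2}$$

If $|\beta|<1$ and $(1-g)b^2\le1+k$ with $k\ge0$, then $\Gamma\ge1-|\beta|-k$.

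*Proof:* Equation (a1) follows from $r-b_\pm=r(b-b_\pm)/b_\mp$. By (a1), $D(b)D(\bar b)[V(b)-V(\bar b)]$ equals $(b-b_-)^2(b-b_+)^2$ times

$$\Big(1-g+\frac{gr}{b_-}\Big)^2-\Big(1-g+\frac{gr}{b_+}\Big)^2=gr\,\frac{b_+-b_-}{b_+b_-}\Big[2(1-g)+\frac{grp}{b_+b_-}\Big].$$

Since $b_+b_-/(rp)=1-\beta b$, this gives (a2). Finally, $2|b|\le1+b^2$ implies

$$\Gamma\ge2-g-|\beta|(2-g+k)\ge1-|\beta|-k.\qquad\blacksquare$$

When $\beta>0>\delta$, write $b_+=\rho$ and $b_-=-m$. Then $\rho>m>0$, $p=\rho-m$ and $T(b)=\rho m/(b-p)$. Put

$$\Delta=\rho(\rho^2-1)-m(\rho^2+1)=p(\rho^2+1)-2\rho.$$

The first expression shows that $\Delta\ge0$ forces $\rho>1$, and that $\lambda^*+1=-\Delta/(m\rho^2)$. The second shows that $\Delta>0$ if $\beta<1$.

If $\beta\ge1$, then $\Delta\ge0$ is equivalent to $\rho\ge\rho_0:=\beta+\sqrt{\beta^2-1}$, and hence to $\beta\rho_0^2-\rho_0+\delta\le0$. As $\beta\rho_0-1=\rho_0\sqrt{\beta^2-1}$, this is (1.3).

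The next lemma replaces the Lyapunov function when $\beta\ge1$.

**Lemma 2:** Let $\beta>0>\delta$, $m<1$ and $\Delta\ge0$. Take $b>\rho$ and $1-b^{-2}\le g\le1$, and set

$$r=T(b),\quad b'=(1-g)b+gr,\quad g'=\frac{gr^2}{1+gr^2}.$$

If $b'>p$, then $b'':=(1-g')b'+g'T(b')>b$.

*Proof:* Let $\Psi=b+(b-r)/r^2$. Since $(1+gr^2)(b''-b)=gr^2[T(b')-\Psi]$, we must show $T(b')>\Psi$. Now $b'$ decreases in $g$, and $T$ decreases on $(p,\infty)$. So it suffices to treat $g=1-b^{-2}$.

Put $e=b-\rho$, $s=m+e$ and $Q=s(b+m)$. Then

$$b'=\rho-ke,\qquad k=\frac{\rho b^2-b-m}{sb^2},\qquad \Psi=b+\frac{eQ}{\rho^2m^2}.$$

As $T(b')=\rho m/(m-ke)$ with $m-ke>0$, the required inequality is

$$k(\rho^2m^2b+eQ)-m(\rho^2m^2+Q)>0.$$

Multiply by $sb^2/(b+m)$ and use $\rho b^2-b-m-msb=(b+m)(pb-1)$. The left side becomes

$$F=\big[\rho^2m^2b(pb-1)-sm^2b^2\big]+se\,(pb^2-b-m).$$

The square bracket equals $m^2b(\Delta b-e^2)$, and $pb^2-b-m=\Delta+e(2\rho p-1+pe)$. Therefore

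$$F=\Delta(m^2b^2+se)+e^2\big[s(2\rho p-1+pe)-m^2b\big].$$

Since $s\rho m\ge m^2b$, we have $F>0$ provided $2\rho p-1\ge\rho m$, that is, $2\rho^2-1-3\rho m\ge0$.

If $\rho\ge1.8$, this follows from $m<1$. If $1<\rho<1.8$, then $\Delta\ge0$ gives

$$(\rho^2+1)(2\rho^2-1-3\rho m)\ge3-(\rho^2-2)^2>0.\qquad\blacksquare$$

## Appendix 2: Proofs of the Theorems

$E_t$ denotes expectation given the shocks dated *before* $t$. These determine $b_t$, $S_t$, $g_t$ and $r_t$. The letters $C$ and $c$ denote positive constants, which in pathwise arguments may depend on the path. Null sets are ignored. We use three standard facts.

(F.1) (Robbins and Siegmund 1971.) Let $X_t,A_t,B_t\ge0$ be adapted, with $E_tX_{t+1}\le X_t+A_t-B_t$. On $\{\sum A_t<\infty\}$, $X_t$ converges and $\sum B_t<\infty$.

(F.2) (Hall and Heyde 1980, Chapter 2.) A square integrable martingale whose increments have conditional variances $\sigma_t^2$ converges on $\{\sum\sigma_t^2<\infty\}$. On the complement it is $o(\sum_{j\le t}\sigma_j^2)$.

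(F.3) If $X_{t+1}=(1-k_t)X_t+\omega_t$, where $0\le k_t\le1$, $\sum k_t=\infty$ and $\sum\omega_t$ converges, then $X_t\to0$. (Consider $X_t+\sum_{j\ge t}\omega_j$.)

**Lemma 3:**

(a) $S_t\to\infty$ and $\sum g_t=\infty$.

(b) $\sum_{t\ge n}E_t\zeta_t^2\le C/S_n$. Hence $\zeta_t\to0$, and $\sum\psi_t\zeta_t$ converges for any bounded $\psi_t$ determined before $v_t$.

(c) If $|b_t|\to\infty$ along a subsequence, then $b_{t+1}\to0$ along it.

*Proof:* (a) If $S_t$ is bounded, then $y_t\to0$, and $b_t$ is bounded by (3.2). So $v_t\to0$, which has probability zero. The second claim follows from $\prod_{j\le t}(1-g_j)=S_0/S_t$.

(b) The term $y_{t-1}^2/S_t^2$ is at most $1/S_t$ and at most $1/S_{t-1}-1/S_t$. Now apply (F.2).

(c) Along the subsequence $r_t\to0$, and $(1-g_t)b_t\to0$ by (3.2). ∎

We also record that, when $g_t>0$,

$$g_{t+1}=\frac{r_t^2(g_t+\zeta_t)^2}{g_t+r_t^2(g_t+\zeta_t)^2}. \tag{a3}$$

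With $e_t=b_t-b_+$, equation (a1) gives

$$e_{t+1}=\lambda_te_t+r_t\zeta_t,\qquad \lambda_t=1-g_t+g_tr_t/b_-. \tag{a4}$$

Let $\Gamma_t$ be the value of $\Gamma$ at $(b_t,g_t)$. Call date $t$ *$\eta$-regular* if $\Gamma_t\ge\eta$ and $\eta|r_t|\le1+|\bar b_t|$.

**Lemma 4:** On the event that, for some $\eta>0$, all large dates are $\eta$-regular, $b_t$ converges to $b_-$ or $b_+$.

*Proof:* Fix a rational $\eta$. The function $V$ is bounded, with $|V'(b)|\le C/(1+|b|)$ and $|V''(b)|\le C/(1+|b|)^2$. Treating separately $|w|\le(1+|b|)/2$ and its complement, we get for all $b$ and $w$

$$V(b+w)\le V(b)+V'(b)w+Cw^2/(1+|b|)^2.$$

At regular dates, therefore, $E_tV(b_{t+1})\le V(\bar b_t)+CE_t\zeta_t^2$, and $V(\bar b_t)\le V(b_t)$ by (a2). At other dates $E_tV(b_{t+1})\le V(b_t)+1$. By (F.1), on the given event $V(b_t)$ converges and $\sum[V(b_t)-V(\bar b_t)]<\infty$.

If $b_t$ were unbounded, Lemma 3(c) would make the limit equal both to $V(\pm\infty)=1/2$ and to $V(0)<1/2$. So $b_t$ is bounded. Then $|r_t|\ge c$, and $r_t^2/D(\bar b_t)\ge c$ because $|\bar b_t|\le|b_t|+|r_t|$. By (a2),

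$$\sum g_t(b_t-b_-)^2(b_t-b_+)^2<\infty.$$

As $\sum g_t=\infty$, a subsequence tends to a root. Thus $\lim V(b_t)$ is $0$ or $1$, and the whole sequence converges. ∎

The next proof follows the two-stage pattern of Pemantle (1990), adapted to random gains that need not vanish.

**Lemma 5:** Let $\beta>0$. Then $P\{b_t\to b_+\}=0$ in each of these cases:

(i) $\delta>0$;

(ii) $\delta<0$ and $\Delta>0$;

(iii) $\delta<0$, $\Delta=0$ and $m<1$.

*Proof:* In cases (ii) and (iii), (3.2) gives $g_t\ge1-\rho^{-2}-o(1)$ and $\lambda_t\le\lambda^*+o(1)$ as $b_t\to b_+$ and $S_t\to\infty$. We can therefore choose a small compact interval $U$ around $b_+$, excluding $p$, and a number $S^*$ such that the following hold whenever $b_t\in U$ and $S_t\ge S^*$:

- in cases (i) and (ii), $|\lambda_t|\ge1$;
- in case (iii), $g_t\ge g_0$ and $\lambda_t\le-\sqrt{1-g_0}$, where $g_0=(1-\rho^{-2})/2$.

In every case $\lambda_t^2S_t\ge S_{t-1}$. Let $A_n$ be the event that $S_n\ge S^*$, $b_t\in U$ for all $t\ge n$, and $b_t\to b_+$. It suffices to show $P(A_n)=0$.

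*First stage.* Put $Z_t=\lambda_te_t\sqrt{S_t}$ and $w_t=r_t\zeta_t\sqrt{S_t}$. On $A_n$ we have $|Z_{t+1}|\ge|Z_t+w_t|$, so

$$Z_{N+1}^2\ge\sum_{t=n}^N(2Z_tw_t+w_t^2).$$

Fix $M$ and suppose $|Z_t|\le M$ for all $t\ge n$. Since $w_t^2=r_t^2g_tv_t^2/\delta^2$, (F.2) gives $\sum Z_tw_t=o(\sum g_t)$. Applied to the centred terms $g_t\min(v_t^2,1)$, it also gives $\sum w_t^2\ge c\sum g_t$ for large $N$. Then $Z_{N+1}^2\to\infty$, a contradiction. Thus $\tau=\inf\{t\ge n:|Z_t|>M\}$ is finite on $A_n$.

*Second stage, cases (i) and (ii).* With $\Pi_t=\lambda_{\tau+1}\cdots\lambda_t$ and $\Pi_\tau=1$,

$$e_{t+1}/\Pi_t=\lambda_\tau e_\tau+\sum_{j=\tau}^tr_j\zeta_j/\Pi_j.$$

Stop the sum when $b_j$ leaves $U$. As $|\Pi_j|\ge1$, it is a martingale with conditional variance at most $C/S_\tau$. On $A_n$ it converges to $-\lambda_\tau e_\tau$, whose modulus exceeds $M/\sqrt{S_\tau}$. Chebyshev's inequality gives $P(A_n)\le C/M^2$.

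*Second stage, case (iii).* For $U$ small, (3.1) and (a3) show that on $A_n$ the value $b_{t+2}$ differs from $b''(b_t,g_t)$ of Lemma 2 by at most $C(|\zeta_t|+|\zeta_{t+1}|)$. Also $b''$ is Lipschitz in $g$, and $g_t\ge1-b_t^{-2}-C/S_t$. Lemma 2 then yields

$$e_{t+2}\ge e_t-C(|\zeta_t|+|\zeta_{t+1}|+1/S_t)\quad\text{whenever } e_t>0.$$

Let $H$ be the sum of $|\zeta_t|+1/S_t$ over dates $t\ge\tau$ before exit from $U$. If $e_j>CH$ for some $j\ge\tau$, then $e_{j+2i}\ge e_j-CH>0$ for all $i$, which is impossible on $A_n$. So $e_\tau\le CH$ and $e_{\tau+1}\le CH$.

As $\lambda_\tau$ is negative and bounded, (a4) now gives $|\lambda_\tau e_\tau|\le CH$. Before exit, $S_t\ge S_{t-1}/(1-g_0)$ and $E_t|\zeta_t|\le C/\sqrt{S_t}$, so $E_\tau H\le C/\sqrt{S_\tau}$. Markov's inequality gives $P(A_n)\le C/M$.

In both versions of the second stage, $C$ is nonrandom and independent of $M$. Let $M\to\infty$. ∎

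**Proof of Theorem 1:** By (3.2) and Lemma 1, $\Gamma_t\ge(1-\beta)/2$ for large $t$. Since $p>1$, (3.2) also gives $g_t\ge c$ when $t$ is large and $b_t$ is in a small fixed neighborhood of $p$. There $c|r_t|\le|\bar b_t|+|b_t|$, while outside that neighborhood $r_t$ is bounded.

So all large dates are $\eta$-regular for some $\eta$. Lemma 4 gives convergence to a root, and Lemma 5(i) or (ii) excludes $b_+$. ∎

**Proof of Theorem 2(i):** Here $\Delta\ge0$ and $m<1$.

Suppose first that $\liminf b_t<p$. Take a rational $\eta\in(0,p/2)$ with $\liminf b_t<p-2\eta$, and set $\xi_t=r_t\zeta_t\mathbf 1\{b_t\le p-\eta\}$. By Lemma 3(b) there is $n$ such that $b_n<p-2\eta$ and $|\sum_{j=i}^t\xi_j|<\eta$ for all $t\ge i\ge n$.

While $b_t\le p-\eta$ we have $r_t<0$, so $b_{t+1}\le\max(b_t,0)+\xi_t$. By induction,

$$b_{t+1}\le\max(b_n,0)+\max_{n\le i\le t}\sum_{j=i}^t\xi_j\le p-\eta\qquad(t\ge n).$$

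Hence $r_t$ is bounded and $\Gamma_t\ge\min(1,2\beta\eta)$ for $t\ge n$. By Lemma 4, $b_t$ converges to a root. That root is $b_-$, because $b_+>p$.

Now suppose $\liminf b_t\ge p$. We show that $b_t\to\rho$, so that this event is null by Lemma 5. By Lemma 3(c), $b_t$ is bounded.

*Step 1: $\limsup b_t\le\rho$.* Otherwise take a subsequence with $b_t\to b=\limsup b_t>\rho$ and $g_t\to g$. By (3.2), $g\ge1-b^{-2}$. In the notation of Lemma 2, $b_{t+1}\to b'\ge p$, and $g_{t+1}\to g'>0$ by (a3). If $b'=p$, then $|r_{t+1}|\to\infty$ and $b_{t+2}$ is unbounded. If $b'>p$, then $b_{t+2}\to b''>b$. Both are contradictions.

*Step 2: $\limsup b_t\ge\rho$.* Let $s_t=b_t-p$, so that $s_tr_t=\rho m$. Then

$$s_{t+1}^2-s_t^2\ge2s_t(s_{t+1}-s_t)=2g_t(\rho-b_t)(b_t+m)+2\rho m\,\zeta_t.$$

If $\limsup b_t<\rho$, summing and using Lemma 3 gives $s_t^2\to\infty$, a contradiction.

*Step 3.* Since $\lambda^*\le-1$, there is $\varepsilon>0$ such that $-C\le\lambda_t\le0$ whenever $|e_t|\le\varepsilon$ and $t$ is large. At such dates,

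$$e_{t+1}\ge-C\max(e_t,0)-o(1)=-o(1),$$

because $\limsup e_t=0$. The inequality $|e_t|\le\varepsilon$ holds at arbitrarily late dates. It therefore persists, and $e_t\to0$. ∎

**Proof of Theorem 2(ii):** Let $g^*=\max(0,1-\rho^{-2})$. Since $\Delta<0$, we have $g^*(1+\rho/m)<2$. Choose $\bar g\in(g^*,1)$ and then $\eta>0$ such that, for $|b-\rho|\le\eta$ and $r=T(b)$,

$$r>0,\qquad \bar g(1+r/m)\le2-\eta,\qquad r^2(1+\eta)^2\le1/(1-\bar g).$$

Let $\nu$ be the first date with $|e_t|>\eta$ or $g_t>\bar g$. For $t<\nu$ we have $\lambda_t^2\le1-\eta g_t$, and so

$$E_te_{t+1}^2\le(1-\eta g_t)e_t^2+CE_t\zeta_t^2.$$

By (F.1) and Lemma 3, $e_t\to0$ on $\{\nu=\infty\}$. Stopping at $\nu$ also gives

$$P\{\nu<\infty,\ |e_\nu|>\eta\}\le(e_1^2+C/S_0)/\eta^2.$$

It remains to control the gain. If $t<\nu$ and $v_t^2\le\delta^2\eta^2\bar gS_t$, then

$$\frac{g_{t+1}}{1-g_{t+1}}=\frac{y_t^2}{S_t}\le r_t^2(1+\eta)^2\bar g\le\frac{\bar g}{1-\bar g},$$

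so $g_{t+1}\le\bar g$. For $j<\nu$, (1.2) gives $v_j^2\le C(y_j^2+y_{j-1}^2)$. Thus $S_t\ge S_0+c\sum_{j<t}v_j^2$ for $t\le\nu$, with $c$ nonrandom. By the strong law of large numbers,

$$\sup_t\ \frac{v_t^2}{S_0+c\sum_{j<t}v_j^2}\to0\quad\text{almost surely as } S_0\to\infty.$$

Hence $P\{\nu=\infty\}\ge1-\varepsilon$ when $|e_1|$ is small, $S_0$ is large and $g_1<\bar g$. These conditions define a nonempty open set.

From any initial values, consider the data $y_j=Y\rho^{j-1}$, $1\le j\le N$. Letting first $Y$ and then $N$ grow gives $b_{N+1}\to\rho$, $S_N\to\infty$ and $g_{N+1}\to g^*$. So a nonempty open set of vectors $(y_1,\dots,y_N)$ leads into the set just found. If $v_t$ has a positive density, that set of vectors has positive probability. ∎

**Proof of Corollary 2.1:** If $|\beta+\delta|<1$, then $|b_-|<1$, and $|\beta|\ge1$ forces $\beta\delta<0$. Apply Theorems 1 and 2. ∎

**Proof of Theorem 3:** Here $\beta$ may have either sign, and $|b_-|<1<|b_+|$. Let $\theta=1-\beta-\delta>0$. Subtracting $\alpha/\theta$ from $y_t$, we may assume $\alpha=0$. We must then show $(a_t,b_t)\to(0,b_-)$.

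Let $\mu_t$ be the mean of $y_0,\dots,y_{t-2}$ and $\mu_t^+$ the mean of $y_1,\dots,y_{t-1}$, so that $a_t=\mu_t^+-b_t\mu_t$. Put $x_t=y_{t-1}-\mu_t$ and $u_t=y_t-\mu_t^+$. Direct substitution gives

$$\mu_{t+1}=\mu_t+\frac{x_t}{t},\qquad \mu_t^+-\mu_t=\frac{x_t+\mu_t-y_0}{t-1},\qquad x_{t+1}=u_t+\frac{\mu_{t+1}-y_0}{t-1}, \tag{a5}$$

$$(1-\beta b_t)u_t=\delta x_t+v_t+d_t,\qquad d_t=-\theta\mu_t+(\beta b_t+\beta-1)(\mu_t^+-\mu_t). \tag{a6}$$

Redefine $S_t=\sum_{j=0}^{t-1}(y_j-\mu_{t+1})^2=S_{t-1}+(1-1/t)x_t^2$. The updating formula for the slope is then (3.1), with

$$g_t=\frac{(1-1/t)x_t^2}{S_t},\qquad \zeta_t=\frac{(1-1/t)x_t(v_t+d_t)}{\delta S_t}.$$

The Cauchy–Schwarz inequality gives (3.2) with $K=0$.

If $S_t$ were bounded, then $x_t\to0$ while $\mu_t$ and $b_t$ stay bounded. By (a5) and (a6) this forces $v_{t+1}-v_t\to0$, a null event. So $S_t\to\infty$ and $\sum g_t=\infty$.

For each fixed $k<t$ we have $k(\mu_{k+1}-\mu_t)^2\le S_{t-1}$, and hence $\mu_t=o(\sqrt{S_t})$. The part of $\zeta_t$ involving $v_t$ obeys Lemma 3(b). It follows that $\zeta_t=o(1+|b_t|)$, and so Lemma 3(c) remains true.

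*Step 1: a dichotomy.* Fix $\varepsilon>0$ so small that $c_0=1-|\beta|(1+\varepsilon)>|\delta|$, and let $\bar r=|\delta|/c_0<1$. If $|b_t|\le1+\varepsilon$, then

$$|b_{t+1}|\le(1-g_t)|b_t|+g_t\bar r+o(1).$$

Moreover, (3.2) bounds $g_t$ away from zero when $|b_t|\ge1+\varepsilon/2$. So if $|b_t|\le1+\varepsilon$ at a sufficiently late date, this holds forever.

Otherwise $|b_t|>1+\varepsilon$ for all large $t$. Then $g_t\ge c$, and $b_t$ is bounded by Lemma 3(c). By (3.1), $r_t$ is bounded too. Lemma 1 gives

$$V(b_{t+1})\le V(b_t)-c(b_t-b_+)^2+o(1).$$

Along a subsequence realizing $\liminf V(b_t)$, this forces $b_t\to b_+$. So $\liminf V(b_t)=1$, and the whole sequence tends to $b_+$.

*Step 2: $P\{b_t\to b_+\}=0$.* We use the standard cone argument of stable manifold theory. On this event $g_t\ge c$ eventually, so $\mu_t/x_t\to0$. Both $q_t=u_t/x_t=r_t(1+\zeta_t/g_t)$ and $x_{t+1}/x_t$ tend to $b_+$. Since $1/g_{t+1}=1+(b_+^{-2}+o(1))/g_t$, we get $g_t\to g^*=1-b_+^{-2}$.

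Fix $1<\gamma<|b_+|$ and set

$$X_t=(b_t,\ g_t,\ \mu_t/x_t,\ \gamma^t/x_t),\qquad \pi_t=(1/t,\ \gamma^{-t},\ v_t\gamma^{-t}).$$

Then $X_t\to X^*=(b_+,g^*,0,0)$ and $\pi_t\to0$. Dividing (a5) and (a6) by $x_t$ shows that $X_{t+1}=\Phi(X_t,\pi_t)$, with $\Phi$ smooth near $(X^*,0)$. At $\pi=0$,

$$\Phi\big((b,g,z,w),0\big)=\Big((1-g)b+gq,\ \frac{gq^2}{1+gq^2},\ \frac zq,\ \frac{\gamma w}q\Big),\qquad q=\frac{\delta-\theta z}{1-\beta b}.$$

The Jacobian $J$ at $X^*$ has eigenvalues $\lambda^*$, $b_+^{-2}$, $1/b_+$ and $\gamma/b_+$. If $\beta\delta>0$, then $\lambda^*>1$. If $\beta\delta<0$, then $\lambda^*<-1$ by Appendix 1. The other three eigenvalues lie inside the unit circle. The left eigenvector for $\lambda^*$ has the form $\ell=(1,0,\ell_3,0)$.

Given $X_t$, the shock $v_t$ affects $X_{t+1}$ only through $q_t$. At $(X^*,0)$, the derivative of $X_{t+1}$ with respect to $q_t$ has the form $f=(g^*,f_2,0,0)$. So $\ell f\ne0$.

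Split vectors as $Y=Y^u+Y^s$ along the unstable and stable subspaces of $J$, using a norm in which $J$ contracts the latter. Choose a cone $\mathcal C=\{|Y^u|\ge c|Y^s|\}$ with $f$ in its interior. Every matrix close enough to $J$ maps $\mathcal C$ into itself, and there multiplies $|Y^u|$ by at least $(1+|\lambda^*|)/2$.

Let $\mathcal N$ be a small convex neighborhood of $(X^*,0)$, and fix all shocks other than $v_n$. Suppose two values of $v_n$ both give $(X_t,\pi_t)\in\mathcal N$ for all $t\ge n$. By the integral mean value formula, the difference of the two paths at $n+1$ is a nonzero element of $\mathcal C$. It then grows geometrically, which is impossible. So at most one value of $v_n$ has this property. By (A.2) and Fubini's theorem the corresponding event is null, and we take the union over $n$.

*Step 3: $\mu_t$ is bounded.* We now know that $|b_t|\le1+\varepsilon$ from some date $n$ on. Put $c_t=1-\beta b_t\in[c_0,2]$. By (a5) and (a6),

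$$c_tx_{t+1}=\delta x_t-\theta\mu_t+v_t+\chi_t,\qquad |\chi_t|\le C(1+|x_t|+|\mu_t|)/t. \tag{a7}$$

Define $h_n=0$ and $h_{t+1}=(\delta h_t+\theta)/c_t$. For $t>n$, $h_t$ lies between two positive constants. This is clear if $\delta>0$. If $\delta<0$, it follows because $0\le h_t\le\theta/c_0$ implies $\theta(1-\bar r)\le\delta h_t+\theta\le\theta$.

With $z_t=x_t+h_t\mu_t$, we obtain

$$\mu_{t+1}=(1-h_t/t)\mu_t+z_t/t,\qquad |z_{t+1}|\le\bar r|z_t|+C|v_t|+C(1+|z_t|+|\mu_t|)/t.$$

Hence $W_t=|\mu_t|+2|z_t|/((1-\bar r)t)$ satisfies, for large $t$,

$$W_{t+1}\le(1-c/t)W_t+C(1+|v_t|)/t.$$

The series $\sum(|v_t|-E|v_t|)/t$ converges. By (F.3) the corresponding recursion with equality converges, so $W_t$ and $\mu_t$ are bounded.

*Step 4: convergence.* By the strong law, $v_t=o(\sqrt t)$ and $\sum_{j\le t}v_j^2=O(t)$. By (a7) the same holds for $x_t$. Also by (a7),

$$|v_{t+1}-v_t|\le C(|x_t|+|x_{t+1}|+|x_{t+2}|)+o(1),$$

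so $S_t\ge ct$ for large $t$. Consequently $g_t\to0$ and $|b_{t+1}-b_t|\le C(1+x_t^2+x_{t+1}^2)/t$.

Let $\psi_t=1/(c_t-\delta)$, which is bounded and at least $1/3$. Solving (a7) for $x_t$ in terms of $x_{t+1}-x_t$ gives

$$\mu_{t+1}=(1-\theta\psi_t/t)\mu_t+\omega_t,\qquad \omega_t=\psi_t\big[v_t+\chi_t-c_t(x_{t+1}-x_t)\big]/t.$$

Take $\kappa=\min(1/4,\theta/6)$. Then $\sum(t+1)^\kappa\omega_t$ converges, for the following reasons.

- The terms in $v_t$ converge by (F.2).
- The terms in $\chi_t$ converge absolutely.
- After summation by parts, the remaining terms are $O\big(t^{\kappa-3/2}(1+x_t^2+x_{t+1}^2)\big)$, with a vanishing boundary term. They are summable because $\sum_{j\le t}x_j^2=O(t)$.

Since $(1+1/t)^\kappa(1-\theta\psi_t/t)\le1-\kappa/t$ for large $t$, (F.3) yields $t^\kappa\mu_t\to0$.

It follows that $d_t=O(t^{-\kappa})$ and $\sum|x_td_t|/S_t<\infty$. So $\sum r_t\zeta_t$ converges. By (a1),

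$$b_{t+1}-b_-=\big[1-g_t(1-r_t/b_+)\big](b_t-b_-)+r_t\zeta_t,$$

where $|r_t/b_+|\le\bar r$. A last application of (F.3) gives $b_t\to b_-$. Finally, $a_t=\mu_t^+-b_t\mu_t\to0$. ∎
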